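# Quantity Feedback Replaces Smoothness in Semiparametric Contextual Dynamic Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a seller gains by observing the quantity that each customer buys. Valuations are linear in an arbitrary covariate sequence, plus noise, and the quantity is a nondecreasing function of surplus. The coefficients, the noise law and the quantity response are all unknown, and revenue may be multimodal. Let $\Delta$ be the longest range of surplus over which the quantity stays constant. Suppose that the noise distribution is $\beta$-Hölder, $1\le\beta\le2$, with a nondegenerate density. We show that the minimax regret is
$$\sqrt T+\Delta^{\frac{\beta}{2\beta+1}}\,T^{\frac{\beta+1}{2\beta+1}}$$
up to a factor $T^{o(1)}$. The known nonparametric rate is the single-unit case $\Delta=1$. For a divisible good the regret is $T^{1/2+o(1)}$, even when both the noise density and the quantity response are discontinuous. The policy does not know $\Delta$ and solves only convex programs.

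**Keywords:** contextual dynamic pricing; multi-unit demand; ordered response; multimodal revenue; minimax regret.

## 1 Introduction

A seller who posts a unit price usually learns more than whether a sale occurred, because the customer also chooses how much to buy. Most theory for contextual pricing with unknown valuation noise uses only the first piece of information. In that theory, regret is governed by the smoothness of the noise law and the shape of revenue.

Gong, Zhang, Miao and Zhang (2026), henceforth GZMZ, brought quantities into the model through an unknown function of the customer's surplus. For arbitrary contexts and multimodal revenue they obtained regret $\widetilde{\mathcal O}(T^{(\beta+1)/(2\beta+1)})$, where $\beta$ is the smoothness of mean demand. This is also the rate for binary purchases. Their policy uses the size of a purchase only through its conditional mean, however, and their lower bound uses customers who buy one unit or none. Their results therefore leave open whether quantities make pricing easier.

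We answer this question for customers who maximize utility under decreasing marginal values. Such a customer buys the $j$th unit when her surplus passes an unknown threshold. We show that one observation of a choice among $K$ evenly spread thresholds is worth about $K$ binary observations, until regret reaches $\sqrt T$. Once the good is finely divisible, smoothness no longer affects the exponent.

The difficulty is that a quantity reports surplus on an unknown scale, and that scale may have far more parameters than there are customers. Calibrating it with $n$ randomly priced rounds costs regret of order $n$ and leaves an error of order $n^{-1/2}$. Balancing the two gives $T^{2/3}$ again. The scale must therefore be learned from nearly optimal prices, which may be scattered over many modes and move with the contexts. The data collected there need not identify the model.

Our policy predicts purchase distributions without estimating the model. It perturbs prices slightly, so that the noise distribution becomes nearly linear over short distances. Coarse predictions then confine the unknown purchase distributions to a polytope, within which convex tests give finer predictions. The main step of the analysis is combinatorial. Each past round defines a matching between thresholds and noise quantiles, and short paths in the union of these matchings carry information from one price to another. We show that few rounds can fail to be predicted in this way.

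## 2 Contributions and Related Literature

**Contributions.** There are two main results.

- **An upper bound at every resolution.** For $1\le\beta\le2$, a policy that does not know $\Delta$ has regret $T^{o(1)}\big(\sqrt T+\Delta^{\beta/(2\beta+1)}T^{(\beta+1)/(2\beta+1)}\big)$ (Theorem 5.4). For divisible goods with merely Lipschitz demand, this lowers the exponent from $2/3$ to $1/2$ (Corollary 5.5).
- **A matching lower bound.** Both terms are necessary, even with a constant context and known, equally spaced thresholds (Theorem 5.6). Not knowing the quantity response thus costs nothing in the exponent.

### 2.1 Related Literature

**Pricing with unknown noise.** Without contexts, the rates $T^{2/3}$ and $T^{(\beta+1)/(2\beta+1)}$ go back to Kleinberg and Leighton (2003) and Wang, Chen and Simchi-Levi (2021). Table 1 lists the closest contextual results. Among the earlier ones, only Chai et al. (2026) reach $\sqrt T$ at finite smoothness. They need $\beta\ge5/2$, diverse i.i.d. contexts and an increasing virtual valuation.

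*Table 1. Regret in fixed dimension, omitting factors $T^{o(1)}$.*

| Work | Feedback | Contexts | Revenue | Regret |
|---|---|---|---|---|
| Tullii et al. (2024) | Binary | Arbitrary | General | $T^{2/3}$ |
| Xu and Wang (2026) | Binary | Stochastic | General, with jumps | $T^{2/3}$ |
| Fan et al. (2026) | Binary | Arbitrary | Strongly unimodal | $T^{\frac{2\beta-1}{4\beta-3}}$, $\beta\ge2$ |
| Chai et al. (2026) | Binary | Diverse i.i.d. | Unimodal | $\sqrt T+T^{\frac3{2\beta+1}}$, $\beta\ge2$ |
| GZMZ | Noisy quantity | Arbitrary | General | $T^{\frac{\beta+1}{2\beta+1}}$, $\beta\ge1$ |
| This paper | Chosen quantity | Arbitrary | General | $\sqrt T+\Delta^{\frac\beta{2\beta+1}}T^{\frac{\beta+1}{2\beta+1}}$, $1\le\beta\le2$ |

Unlike GZMZ, we assume a monotone response observed without further noise, a nondegenerate density, and contexts that do not react to past outcomes. Remark 5.8 shows that some restriction on quantity noise is necessary. We do not need bounded or centered valuation noise.

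**Richer feedback.** A known invertible response would reveal the valuation whenever a sale occurs. Censored feedback of this kind gives $\widetilde{\mathcal O}(\sqrt T)$ regret in first-price auctions (Han, Zhou and Weissman, 2020). As in that work, we use the small variance of probabilities of short intervals. Dai, Lin and Slivkins (2026) obtain full-feedback rates in a pricing model with two choices. Here there is one posted price, and the response is unknown.

**Transformation and ordered-response models.** Horowitz (1996), Chen (2002) and Klein and Sherman (2002) estimate an unknown transformation or unknown thresholds at the parametric rate. They work offline, with smooth densities and a continuously distributed index. The shift restrictions of Klein and Sherman are the same source of information that we use.

**Methods.** Layered data sets are due to Auer (2002) and were used in pricing by Gong, You and Zhang (2024). Linearizing around a permanently stored pilot, and building hard instances on a flat revenue curve, follow GZMZ. Our tests are those of Goldenshluger, Juditsky and Nemirovski (2015). The counting argument draws on greedy spanners (Althöfer et al., 1993), ball growing (Awerbuch, 1985) and the disjoint subsequences of Russo and Van Roy (2013). We prove the versions that we need.

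**Organization.** Section 3 gives the model, Section 4 the policy and Section 5 the regret bounds. Section 6 discusses what remains open. Proofs are in the appendix.

## 3 Problem Formulation

**Notation.** Write $[n]=\{1,\dots,n\}$. Fix a dimension $d$, a smoothness order $\beta\ge1$ and a constant $\Gamma\ge2$. Positive constants $c,C$ depend only on $d,\beta,\Gamma$ and may change from line to line. The same applies to the constant in
$$\Xi_T=\exp\big(C\sqrt{\log T\,\log\log T}\big)=T^{o(1)}.$$
Throughout, $T$ exceeds a constant that depends only on $d,\beta,\Gamma$.

**Basic Model.** The contexts $x_1,\dots,x_T$ are an arbitrary fixed sequence in the unit ball of $\mathbb R^d$, revealed one at a time. Customer $t$ has valuation $v_t=u_t+\epsilon_t$, where $u_t=x_t^\top\theta_\star\in[0,1]$ and $\|\theta_\star\|_2\le\Gamma$. The shocks $\epsilon_t$ are i.i.d. with distribution function $F$. After seeing $x_t$, the seller posts a unit price $p_t\in[0,1]$.

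**Quantity Response.** The good is sold in known amounts $0=q_0<q_1<\dots<q_K\le1$. Customer $t$ values the $j$th increment at $v_t-\lambda_j$ per unit, where
$$0=\lambda_1\le\dots\le\lambda_K\le\lambda_{K+1}\le1 .$$
She therefore buys
$$y_t=q_{J_t},\qquad J_t=\#\{j\in[K]:\lambda_j\le v_t-p_t\}.$$
The seller observes $y_t$, and hence $J_t$, but does not know $\theta_\star$, $F$ or the thresholds. The extra point $\lambda_{K+1}$ marks the end of the surplus range under consideration; one may keep $\lambda_{K+1}=1$ in mind. The *resolution* is
$$\Delta=\max_{j\in[K]}(\lambda_{j+1}-\lambda_j).$$
Binary demand has $K=1$ and $\Delta=1$. Equally spaced thresholds on $[0,1]$ give $\Delta=1/K$.

**Revenue and Regret.** Expected revenue is
$$\mathsf{Rev}_t(p)=p\sum_{j=1}^K(q_j-q_{j-1})\big(1-F(p-u_t+\lambda_j)\big).$$
Regret is $\mathrm{Reg}(T)=\sum_{t\le T}\big(\max_{p\in[0,1]}\mathsf{Rev}_t(p)-\mathsf{Rev}_t(p_t)\big)$.

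**Regularity.** Only the restriction of $F$ to $\mathcal I=[-1,2]$ matters.

**Assumption 3.1 (Smoothness).** On $\mathcal I$, $F$ has a density $f\le\Gamma$. If $\beta>1$, the derivative of $F$ of order $k=\lceil\beta\rceil-1$ is $(\beta-k)$-Hölder on $\mathcal I$ with constant $\Gamma$.

**Assumption 3.2 (Nondegeneracy).** The following hold for every $t$.

(a) Some maximizer $p_t^\star$ of $\mathsf{Rev}_t$ lies in $[1/\Gamma,1-1/\Gamma]$.

(b) If $\mathsf{Rev}_t(p)\ge\mathsf{Rev}_t(p_t^\star)-1/\Gamma$, then $Q=[p-u_t,\,p-u_t+\lambda_{K+1}]$ has $F$-mass at least $1/\Gamma$, and $f\ge1/\Gamma$ on $Q$. When $\Delta\le1/(16\Gamma^3)$, the last condition may be weakened: $f\ge1/\Gamma$ on a union of at most $\Gamma$ subintervals of $Q$, and $f=0$ on the rest of $Q$.

For suitable $\Gamma$ and $\lambda_{K+1}=1$, part (b) holds for every positive continuous density, such as a Gaussian mixture. Corollary 5.5 verifies both parts for bounded valuations. Revenue may have many modes or a flat top, and for $\beta=1$ the density need not be continuous anywhere.

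## 4 Algorithm

Let $1\le\beta\le2$. The policy keeps data sets $\Psi_0,\dots,\Psi_S$, one for each layer. Each layer uses the predictions of the preceding layer as its pilot. Set
$$A=(\log T)^3,\qquad n_0=\Big\lceil\sqrt{\log T/\log\log T}\Big\rceil,\qquad \delta=A^{-(n_0+4)},\qquad \iota=20\log(KT).$$
Both $1/\delta$ and $T^{1/n_0}$ are at most $\Xi_T$. Layer $s$ has bandwidth, cell width, accuracy and tolerance
$$h_s=\delta^4(1-\delta^2)^s,\qquad \eta_s=\delta^2h_s,\qquad \tau_s=\delta^2h_s^\beta,\qquad \gamma_s=A\delta\tau_s .$$
Let $S$ be the first index with $h_S\le1/T$, so $S\le\Xi_T$. Let $\ell_s$ be $\delta h_s$ rounded up to a multiple of $T^{-2}$. For $s\le S+1$ we have $h_s\ge1/(2T)$ and $\delta h_s\le\ell_s\le2\delta h_s$.

### 4.1 Perturbed Prices and the Initial Layer

Let $\mathcal A_0$ consist of the multiples of $T^{-2}$ in $[1/(2\Gamma),1-1/(2\Gamma)]$. An *action* is a pair $a=(t,p)$ with $p\in\mathcal A_0$. Write $x_a=x_t$, $p_a=p$ and $w_a=p-u_t$.

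To *play $a$ at layer $s$* is to post $p_a+h_sU$, with an independent $U\sim\mathrm{Unif}[-1,1]$. Define $F_s(z)=\mathbb E F(z+h_sU)$ and $f_s=F_s'$. An *entry* is a pair $e=(a,j)$ with $j\in[K]$, and its unknown *location* is $z_e=w_a+\lambda_j$. When $a$ is played at layer $s$,
$$\mathbb P(J<j)=F_s(z_e).$$
Layer $s$ estimates this number by $\widehat G^s_e$. Let $\mathcal E_s$ be the event that every estimate computed in any round at any layer $s'\le s$ has error at most $\tau_{s'}$.

Layer $0$ partitions the space of pairs $(x,p)$ into cubes of side $\tau_0/(2\Gamma(1+\Gamma\sqrt d))$. An action is *certified* at layer $0$ if its cube contains at least $\iota/\tau_0^2$ actions of $\Psi_0$. In that case $\widehat G^0_{(a,j)}$ is the fraction of them with outcome below $j$.

### 4.2 Pilot-Corrected Convex Relaxation

Let $s\ge1$. An action $a=(t,p)$ presented to layer $s$ carries the pilot values
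$$\bar G_{(a,j)}=\widehat G^{s-1}_{(a,j)},\qquad \bar f_{(a,j)}=\frac{\widehat G^{s-1}_{(a^+,j)}-\widehat G^{s-1}_{(a,j)}}{\ell_s},\qquad a^+=(t,p+\ell_s).$$
If $a$ is stored in $\Psi_s$, these values are stored with it and never changed.

An ordered pair of entries $(e,e')$ is *matched* if
$$\bar f_e\ge1/(3\Gamma)\quad\text{and}\quad|\bar G_e-\bar G_{e'}|\le7\Gamma\eta_s .$$
A pair is *linked* if it is matched, or if it has the form $((a,j),(a',j))$ and $((a,k),(a',k))$ is matched for some $k$. Linked entries have nearby locations, so $F_s$ is almost linear between them.

For an action $a$ presented to layer $s$, consider variables $\vartheta\in[-\Gamma,\Gamma]^d$, $\mu\in[0,1]^K$, and probability vectors $P_i$ on $\{0,\dots,K\}$ for $i\in\Psi_s\cup\{a\}$. For $e=(i,j)$ put
$$G_e=\sum_{y<j}P_i(y),\qquad \nu_e=p_i-x_i^\top\vartheta+\mu_j .$$
Let $\mathcal K_a$ be the polytope defined by
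$$|G_e-\bar G_e|\le3\Gamma\tau_s\quad\text{for all entries } e, \tag{1}$$
$$|G_e-G_{e'}-\bar f_e(\nu_e-\nu_{e'})|\le\gamma_s\quad\text{for all linked }(e,e'). \tag{2}$$
The *true point* has $\vartheta=\theta_\star$, $\mu_j=\lambda_j$ and $G_e=F_s(z_e)$. For the analysis, call $e$ *regular* if $f_s(z_e)\ge1/(2\Gamma)$.

**Lemma 4.1 (Validity of the relaxation).** *On $\mathcal E_{s-1}$, the following hold at layer $s\ge1$.*

1. *Every entry has $|\bar f_e|\le2\Gamma$.*
2. *If $e$ is regular and $|z_e-z_{e'}|\le\eta_s$, then $(e,e')$ is matched.*
3. *Every polytope $\mathcal K_a$ contains the true point.*

### 4.3 Certification and Estimation

Let $\zeta=1/(T(K+1))$. For two points of $\mathcal K_a$ with probability vectors $(P_i)$ and $(P'_i)$, define
$$D_i=\sum_{y=0}^K\Big(\sqrt{P_i(y)+\zeta}-\sqrt{P'_i(y)+\zeta}\Big)^2,\qquad D=\sum_{i\in\Psi_s}D_i .$$
The action $a$ is *certified* at layer $s$ if no two points of $\mathcal K_a$ satisfy
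$$D\le\iota\quad\text{and}\quad\max_j|G_{(a,j)}-G'_{(a,j)}|\ge\tau_s. \tag{3}$$
Since $D$ is jointly convex, this can be decided by $K$ convex programs. The decision does not use the outcomes stored in $\Psi_s$.

Suppose that $a$ is certified, and let $e=(a,j)$. For $g\in\{0,\tau_s,2\tau_s,\dots\}$ put
$$\mathcal K^-=\mathcal K_a\cap\{G_e\le g\},\qquad \mathcal K^+=\mathcal K_a\cap\{G_e\ge g+\tau_s\}.$$
Accept $g$ if $\mathcal K^+$ is empty, and reject it if only $\mathcal K^-$ is empty. If neither is empty, let $(P^-,P^+)$ minimize $D$ over $\mathcal K^-\times\mathcal K^+$, with ties broken deterministically. Accept $g$ if
$$\prod_{i\in\Psi_s}\phi_i(J_i)\le1,\qquad \phi_i(y)=\sqrt{\frac{P_i^+(y)+\zeta}{P_i^-(y)+\zeta}},$$
where $J_i$ is the outcome stored with $i$. The estimate $\widehat G^s_e$ is the smallest accepted value.

### 4.4 Layered Decision Making

**Algorithm 1.** All data sets start empty. In round $t$, do the following for $s=0,1,\dots,S$.

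1. If $(t,p)$ is uncertified at layer $s$ for some $p\in\mathcal A_s$, take the smallest such $p$. Play it at layer $s$, store the action and its outcome in $\Psi_s$, and end the round.
2. Otherwise compute, for every $p\in\mathcal A_s$,
$$\widehat R_s(p)=p\sum_j(q_j-q_{j-1})\big(1-\widehat G^s_{((t,p),j)}\big).$$
3. Set
$$\mathcal A_{s+1}=\Big\{p\in\mathcal A_s:\ p+\ell_{s+1}\in\mathcal A_s,\ \ \widehat R_s(p)\ge\max_{\mathcal A_s}\widehat R_s-\delta^{-3}h_s^\beta\Big\}.$$

If the round passes every layer, post the smallest price in $\mathcal A_{S+1}$, or $1/2$ if that set is empty, and store nothing.

The policy uses $T,d,\beta,\Gamma$ and the amounts $q_j$. It solves $\mathrm{poly}(T,K)$ convex programs, each of size $\mathrm{poly}(T,K)$.

**Proposition 4.2 (Accuracy).** *Under Assumption 3.1, $\mathbb P(\mathcal E_S)\ge1-1/T$.*

## 5 Regret Analysis

### 5.1 Upper Bound

We bound the loss of a round in terms of its layer, and then count the rounds in each layer. Assumptions 3.1 and 3.2 are in force.

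**Lemma 5.1 (Revenue gap).** *On $\mathcal E_s$, if round $t$ passes layer $s$, then $\mathcal A_{s+1}$ is nonempty and every $p\in\mathcal A_{s+1}$ satisfies $\mathsf{Rev}_t(p_t^\star)-\mathsf{Rev}_t(p)\le2\delta^{-3}h_s^\beta$.*

The count rests on a statement about matchings. Consider an ordered collection of at most $T$ items and a set $V$ of $N$ vertices, with $2\le N\le T^2$. Item $i$ carries a vector $x_i$ in the unit ball and a set $E_i$ of vertex-disjoint directed edges on $V$. For $\pi\in\mathbb R^V$, $\xi\in\mathbb R^d$ and $e=(u,v)\in E_i$, put
$$\nabla_i(e)=\pi(u)-\pi(v)-\xi^\top x_i .$$

**Lemma 5.2 (Spanning lists).** *For every integer $m\ge1$ there is a set $B$ of at most $C(1+N/m)\log^2T$ items with the following property. For every item $a\notin B$ and all $\pi,\xi$, fewer than $m$ edges $e\in E_a$ violate*
$$|\nabla_a(e)|\le C\log^2T\max_{i\in B,\ i<a,\ e'\in E_i}|\nabla_i(e')|+T^{-3}\|\xi\|_2 . \tag{4}$$
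*An empty maximum is zero.*

We call $B$ an *$m$-spanning list*. Lists are short when $m$ is large, but they then control only errors that affect many thresholds.

The next proposition bridges this gap by passing through a sequence of scales. If two feasible points disagree on an action, they disagree on many earlier actions. If the points are also hard to distinguish, then on one of those actions the disagreement varies slowly in $j$. It therefore affects more thresholds, and shorter lists apply.

**Proposition 5.3 (Layer occupancy).** *Let $K\le T^\Gamma$ and $1\le s\le S$. On $\mathcal E_{s-1}$, at the end of the horizon,*
$$|\Psi_s|\le\Xi_T\,(\Delta+h_s)\,h_s^{-2\beta-1}.$$

Estimating each residual bin separately would take about $h_s^{-2\beta-1}$ rounds. The factor $\Delta+h_s$ is the gain from quantities.

**Theorem 5.4 (Regret upper bound).** *Let $1\le\beta\le2$ and $K\le T^\Gamma$. Under Assumptions 3.1 and 3.2, Algorithm 1 satisfies*
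$$\mathbb E[\mathrm{Reg}(T)]\le\Xi_T\Big(\sqrt T+\Delta^{\frac\beta{2\beta+1}}T^{\frac{\beta+1}{2\beta+1}}\Big).$$

The first term dominates once $\Delta\le T^{-1/(2\beta)}$. Real-valued quantities reduce to this case by rounding.

**Corollary 5.5 (Divisible goods).** *Suppose that $v_t\in[0,1]$ and $y_t=q(v_t-p_t)$. The unknown function $q$ vanishes on negative surplus, takes values in $[0,1]$, and satisfies $q(z')-q(z)\ge(z'-z)/T$ for $0\le z<z'\le1$. Suppose that $F$ has a density lying in $[1/\Gamma,\Gamma]$ on a union of at most $\Gamma$ intervals and vanishing elsewhere. Suppose also that the optimal revenue is at least $1/\Gamma$ in every round. Then a policy that knows only $T,d,\Gamma$ has $\mathbb E[\mathrm{Reg}(T)]\le\Xi_T\sqrt T$.*

Here $q$ may jump at zero, as it does under a minimum order size, and may even lie within $1/T$ of the binary response. Mean demand is then in general only Lipschitz, and the guarantee of GZMZ is $\widetilde{\mathcal O}(T^{2/3})$.

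### 5.2 Lower Bound

**Theorem 5.6 (Minimax lower bound).** *For every $\beta\ge1$ there is a constant $\bar\Gamma$ such that the following holds for all $\Gamma\ge\bar\Gamma$ and $K\ge1$. Let $\theta_\star=0$, $q_j=j/K$ and $\lambda_j=(j-1)/K$, so that $\Delta=1/K$. For every policy, even one that knows these values, some $F$ satisfying Assumptions 3.1 and 3.2 gives*
$$\mathbb E[\mathrm{Reg}(T)]\ge c\Big(\sqrt T+\Delta^{\frac\beta{2\beta+1}}T^{\frac{\beta+1}{2\beta+1}}\Big).$$

**Construction overview.** We start from a noise law with flat revenue and multiply its survival function by a bump repeated with period $\Delta$. Every threshold sees the same phase of this perturbation, so the size of a purchase says nothing about it. The seller must search the phases of one period using only the purchase indicator.

Taking $K=\lceil1/\Delta\rceil$ and combining the two theorems gives the minimax rate.

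**Corollary 5.7 (Minimax rate).** *Let $1\le\beta\le2$, $\Gamma\ge\bar\Gamma$ and $1/T\le\Delta\le1$. Consider the instances that satisfy Assumptions 3.1 and 3.2, with $K\le T^\Gamma$ and resolution at most $\Delta$. Their minimax expected regret is*
$$T^{o(1)}\Big(\sqrt T+\Delta^{\frac\beta{2\beta+1}}T^{\frac{\beta+1}{2\beta+1}}\Big).$$

An instance with $\beta>2$ is also an instance with $\beta=2$ and a larger $\Gamma$. For every $\beta>2$, the minimax regret is therefore $T^{1/2+o(1)}$ whenever $\Delta\le T^{-1/4}$.

**Remark 5.8 (Conditional means do not suffice).** Take any thresholds, and take $q_1,\dots,q_K\in[1-T^{-2},1]$. Suppose that each positive quantity is randomly rounded to $1/2$ or $1$ with its mean preserved, a kind of noise that GZMZ allow. The whole history is then within $2/T$ in total variation of the binary one, and revenues differ by at most $T^{-2}$. The hard instances for $K=1$ thus force regret $cT^{(\beta+1)/(2\beta+1)}$, however small $\Delta$ is.

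## 6 Conclusion and Future Research

When customers choose their quantities, the nonparametric cost of pricing shrinks as a power of the resolution. For a divisible good it disappears from the exponent. This requires no knowledge of the quantity response, no unimodality and no diversity of contexts.

Several questions remain. The factor $\Xi_T$ is larger than any power of $\log T$, so the result identifies the exponent and does not give a practical tuning. For $\beta>2$ and $\Delta>T^{-1/4}$ our bounds do not match, although we expect the lower bound to be the truth. We also do not know whether the lower bound on the density can be dropped, or whether contexts may react to past outcomes.

## Appendix A. Proofs

**Proof roadmap.** Section A.1 shows that the relaxation contains the truth and that certified estimates are accurate. Section A.2 counts the uncertified rounds and proves the upper bounds. Section A.3 proves the lower bound. When the layer is fixed, we drop the index $s$ from $h,\eta,\tau,\gamma,\ell$. Note that $\tau\le\eta$.

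### A.1 Proofs for the Policy

#### Proof of Lemma 4.1

**Step 1: Smoothing.** Assumption 3.1 gives $|f(z)-f(z')|\le\Gamma|z-z'|^{\beta-1}$ on $\mathcal I$, including when $\beta=1$. Every location is at distance at least $1/(2\Gamma)$ from the ends of $\mathcal I$, so all points used below lie in $\mathcal I$.

Since $f_s(z)=[F(z+h)-F(z-h)]/(2h)$, we have $0\le f_s\le\Gamma$, and $f_s$ is Lipschitz with constant $\Gamma h^{\beta-2}$. The derivative of $h\mapsto\mathbb EF(z+hU)$ equals $\mathbb E[U(f(z+hU)-f(z))]$, which is at most $\Gamma h^{\beta-1}$ in absolute value. Hence
$$|F_s-F|\le\Gamma h_s^\beta,\qquad |F_s-F_{s-1}|\le\Gamma\tau_{s-1}. \tag{5}$$

**Step 2: Pilot errors.** On $\mathcal E_{s-1}$, each estimate of layer $s-1$ is within $(1+\Gamma)\tau_{s-1}\le3\Gamma\tau$ of the corresponding value of $F_s$. Therefore
$$|\bar G_e-F_s(z_e)|\le3\Gamma\tau,\qquad |\bar f_e-f_s(z_e)|\le\frac{6\Gamma\tau}{\ell}+\Gamma h^{\beta-2}\ell\le8\Gamma\delta h^{\beta-1}. \tag{6}$$
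This gives part 1 and shows that the true point satisfies (1). If $e$ is regular and $|z_e-z_{e'}|\le\eta$, then $\bar f_e\ge1/(3\Gamma)$ and $|\bar G_e-\bar G_{e'}|\le\Gamma\eta+6\Gamma\tau\le7\Gamma\eta$. This gives part 2.

**Step 3: Linked entries.** Let $(e,e')$ be matched. By (6), $|F_s(z_e)-F_s(z_{e'})|\le13\Gamma\eta$. Within distance $\delta h$ of $z_e$ we have $f_s\ge1/(3\Gamma)-9\Gamma\delta\ge1/(4\Gamma)$. Since $F_s$ is monotone and $52\Gamma^2\eta<\delta h$, it follows that
$$|z_e-z_{e'}|\le52\Gamma^2\eta .$$
The difference $z_{(a,j)}-z_{(a',j)}$ does not depend on $j$, so the same bound holds for every linked pair. Between the two locations, $|f_s-\bar f_e|\le9\Gamma\delta h^{\beta-1}$. At the true point, the left side of (2) is thus at most $C\delta h^{\beta-1}\eta=C\delta\tau\le\gamma$. ∎

#### Proof of Proposition 4.2

**Step 1: Independence within a layer.** Draw independent copies $(\epsilon_{t,s},U_{t,s})$ for all $t$ and $s$, and use copy $s$ if round $t$ is played at layer $s$. This does not change the law of the process. Let $\mathcal G_s$ be generated by the copies with layer index below $s$.

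Whether a round reaches layer $s$, and which actions and pilots it presents there, depends only on the lower layers. Whether it is stored in $\Psi_s$ depends in addition on the actions and pilots already in $\Psi_s$, but not on their outcomes. By induction on $t$, all actions, pilots, polytopes and functions $\phi_i$ of layer $s$ are $\mathcal G_s$-measurable. So is $\mathcal E_{s-1}$. Given $\mathcal G_s$, the outcomes in $\Psi_s$ are independent and have their true laws $P_i^\star$.

**Step 2: Layer 0.** Within a cube, $F_0(z_{(a,j)})$ varies by at most $\tau_0/2$ for each $j$. By Hoeffding's inequality, an estimate has error above $\tau_0$ with probability at most $2e^{-\iota/2}$.

**Step 3: One test.** Let $s\ge1$. Condition on $\mathcal G_s$ and suppose that $\mathcal E_{s-1}$ holds. Consider a test for a certified action in which both $\mathcal K^\pm$ are nonempty. By (3), the minimizing pair has $D>\iota$.

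Suppose that the true point lies in $\mathcal K^-$. The derivative of $D$ in $P_i^-(y)$ is $1-\phi_i(y)$. First-order optimality over the convex set $\mathcal K^-$ gives
$$\sum_{i,y}P_i^\star(y)(\phi_i(y)-1)\le\sum_{i,y}P_i^-(y)(\phi_i(y)-1)=-\frac D2-\zeta\sum_{i,y}(\phi_i(y)-1)\le1-\frac D2 .$$
By Markov's inequality and $x\le e^{x-1}$, the test rejects with probability at most $\prod_i\mathbb E\phi_i(J_i)\le e^{1-\iota/2}$. If the true point lies in $\mathcal K^+$, the same argument with $1/\phi_i$ bounds the probability of acceptance. Neither error is possible when one of the two sets is empty.

**Step 4: Union bound.** By Lemma 4.1 the true point lies in $\mathcal K_a$. If no test errs, every grid value $g\ge F_s(z_e)$ is accepted and every $g\le F_s(z_e)-\tau$ is rejected. Then $|\widehat G_e^s-F_s(z_e)|\le\tau$.

Over all rounds, layers, prices and thresholds there are at most $T(S+1)T^2K\cdot2/\tau_S\le KT^6$ tests and initial estimates. Each fails with probability at most $3(KT)^{-10}$. Summing over the first layer at which a failure occurs proves the claim. ∎

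### A.2 Proofs for the Upper Bounds

#### Proof of Lemma 5.1

By Assumption 3.1,
$$|\mathsf{Rev}_t(p')-\mathsf{Rev}_t(p)-\sigma_t(p)(p'-p)|\le C|p'-p|^\beta, \tag{7}$$
where $\sigma_t=0$ if $\beta=1$ and $\sigma_t=\mathsf{Rev}_t'$ otherwise. Since $p_t^\star$ is interior, $\sigma_t(p_t^\star)=0$.

Let $\mathcal O_s$ be the set of multiples of $T^{-2}$ in $[p_t^\star,p_t^\star+2h_s/\delta]$. It is nonempty, and by (7) its prices lose at most $C\delta^{-2}h_s^\beta$. We show by induction that $\mathcal O_s\subset\mathcal A_s$. For $s=0$ this follows from Assumption 3.2(a).

Let $p\in\mathcal O_{s+1}$. Since $2h_{s+1}/\delta+2\delta h_{s+1}\le2h_s/\delta$, both $p$ and $p+\ell_{s+1}$ lie in $\mathcal O_s$. On $\mathcal E_s$, (5) gives $|\widehat R_s-\mathsf{Rev}_t|\le2\Gamma h_s^\beta$ on $\mathcal A_s$. Hence
$$\max_{\mathcal A_s}\widehat R_s-\widehat R_s(p)\le(C\delta^{-2}+4\Gamma)h_s^\beta\le\delta^{-3}h_s^\beta,$$
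and $p\in\mathcal A_{s+1}$.

Finally, compare any price in $\mathcal A_{s+1}$ with a price in $\mathcal O_s$. Its loss is at most $(\delta^{-3}+4\Gamma+C\delta^{-2})h_s^\beta\le2\delta^{-3}h_s^\beta$. ∎

#### Proof of Lemma 5.2

**Step 1: Greedy selection.** Let $k=\lceil\log_2N\rceil$ and scan the items in order. Maintain the undirected multigraph $H$ formed by the edges of the selected items, and a matrix $\Sigma$ that starts at $T^{-6}I_d$.

Call an edge of the current item $a$ *far* if its endpoints are at distance more than $2k$ in $H$. For each other edge $e$, fix a path of length at most $2k$ in $H$ between its endpoints. The values of $\pi$ telescope along the path, so
$$\nabla_a(e)=\sum_{(i,e')\text{ on the path}}\pm\nabla_i(e')+\xi^\top c_e, \tag{8}$$
where $c_e=\sum\pm x_i-x_a$. The vector $c_e$ does not depend on $(\pi,\xi)$, and $\|c_e\|_2\le2k+1$.

Select $a$ in either of two cases.

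- (i) It has at least $m$ far edges.
- (ii) It has fewer, but some edge that is not far has $c_e^\top\Sigma^{-1}c_e>1$. In this case add $c_ec_e^\top$ to $\Sigma$ for one such edge.

Let $B$ be the set of selected items.

**Step 2: Size.** Each selection of type (ii) at least doubles $\det\Sigma$. This determinant stays between $T^{-6d}$ and $(1+T(2k+1)^2)^d$, so there are at most $C\log T$ such selections.

For type (i), let $b_r(u)$ be the number of vertices within distance $r$ of $u$ in $H$. The potential
$$\Phi=\sum_{u\in V}\sum_{r=1}^k\log b_r(u)$$
lies in $[0,Nk\log N]$, and none of its terms ever decreases.

Let $(u,v)$ be a far edge. Since $b_k(u)b_k(v)\le N^2\le4^k$, some $0\le r<k$ has $b_{r+1}(u)b_{r+1}(v)\le4b_r(u)b_r(v)$. After exchanging $u$ and $v$ if necessary, $b_{r+1}(u)\le2b_r(v)$. The ball of radius $r+1$ about $u$ and the ball of radius $r$ about $v$ are disjoint. Once the edge is inserted, the first absorbs the second, so $b_{r+1}(u)$ grows by a factor of at least $3/2$.

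The edges of an item have distinct endpoints. A selection of type (i) therefore raises $\Phi$ by at least $m\log(3/2)$, and there are at most $C(N/m)\log^2T$ of them.

**Step 3: Unselected items.** Let $a\notin B$, and let $M$ be the maximum in (4). Fewer than $m$ edges of $a$ are far. Each other edge has $c_e^\top\Sigma^{-1}c_e\le1$, so $|\xi^\top c_e|\le(\xi^\top\Sigma\xi)^{1/2}$. By (8), each vector $c$ added to $\Sigma$ before $a$ satisfies $|\xi^\top c|\le(2k+1)M$. Thus
$$|\nabla_a(e)|\le2kM+C\sqrt{\log T}\,(2k+1)M+T^{-3}\|\xi\|_2,$$
which implies (4). ∎

#### Proof of Proposition 5.3

The argument is deterministic on $\mathcal E_{s-1}$. The items are the actions of $\Psi_s$ in chronological order. By Lemma 5.1 each loses at most $2\delta\le1/\Gamma$, so Assumption 3.2(b) applies to $Q_i=[w_i,w_i+\lambda_{K+1}]$. Put $\bar\Delta=\Delta+h$.

**Step 1: The graph and the scales.** Let $\mathcal N\subset[K]$ be a maximal set of indices whose thresholds are pairwise at least $h$ apart. Every point of $[0,\lambda_{K+1}]$ is within $\bar\Delta$ of a threshold indexed by $\mathcal N$. Partition $\mathcal I$ into cells of length $\eta$, the last possibly shorter.

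The vertices are the elements of $\mathcal N$ and the cells, so $N\le5/\eta\le T^2$. For each regular entry $(i,j)$ with $j\in\mathcal N$, put in $E_i$ an edge from $j$ to the cell containing $z_{(i,j)}$. We identify this edge with the entry. Because $h>\eta$, the edges of $E_i$ are vertex-disjoint.

If $\Delta\le1/(16\Gamma^3)$, set $n=n_0+1$ and, for $k\in[n]$,
$$r_k=\min\big\{8\Gamma^2\bar\Delta\,T^{(k-1)/n_0},\ 1/\Gamma\big\},\qquad m_k=\big\lceil r_k/(8\Gamma\bar\Delta)\big\rceil .$$
Then $r_1=8\Gamma^2\bar\Delta$ and $r_n=1/\Gamma$. If $\Delta>1/(16\Gamma^3)$, set $n=0$. In both cases put $r_{n+1}=1$. Thus $r_1\le C\bar\Delta$, and $r_{k+1}/r_k\le T^{1/n_0}$ for $k\in[n]$.

**Step 2: Every entry has many edges nearby.** We claim that for each entry $(i,j)$ and each $k\in[n]$, at least $m_k$ edges $(i,j')\in E_i$ satisfy
$$|F(z_{(i,j')})-F(z_{(i,j)})|\le r_k. \tag{9}$$

Choose an interval $Q'\subset Q_i$ that contains $z_{(i,j)}$ and has $F$-mass exactly $r_k$. The part of $Q'$ on which $f\ge1/\Gamma$ has length at least $r_k/\Gamma$ and consists of at most $\Gamma$ intervals. It therefore contains at least
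$$\frac{r_k}{4\Gamma\bar\Delta}-\Gamma\ge\frac{r_k}{8\Gamma\bar\Delta}$$
disjoint open blocks of length $4\bar\Delta$. For each block, some $j'\in\mathcal N$ has $z_{(i,j')}$ within $\bar\Delta$ of the midpoint. The open $h$-neighborhood of that location lies in the block, so $(i,j')$ is regular. This proves the claim.

In particular, every item has a regular entry. This is also true when $n=0$, because then $f\ge1/\Gamma$ on $Q_i\supset[w_i,w_i+h]$, and $(i,1)$ is regular.

**Step 3: Extracting lists.** Put $M_k=\lfloor16\iota r_{k+1}/\gamma^2\rfloor+1$ for $0\le k\le n$. Start with a pool containing all items.

For $k=n,n-1,\dots,1$, in this order, repeat the following $M_k$ times. Take an $m_k$-spanning list of the current pool and remove it. These are the *lists of level $k$*.

Next, group the remaining items by the cell containing $w_i$. Within each group, apply Lemma 5.2 with $m=1$ to a two-vertex graph in which all items carry the same single edge. In this way remove $M_0$ successive *lists of level $0$* from each group. For such a list $B$, inequality (4) says that every affine function $\psi$ with gradient $\xi'$ satisfies
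$$|\psi(x_a)|\le C\log^2T\max_{i\in B,\ i<a}|\psi(x_i)|+T^{-3}\|\xi'\|_2 \tag{10}$$
for every item $a$ left in the group.

A list of level $k\ge1$ has at most $C\bar\Delta\log^2T/(\eta r_k)$ items. At level $0$ there are at most $C/\eta$ groups, and each list has at most $C\log^2T$ items. Since $\eta\gamma^2\ge\delta^8h^{2\beta+1}$, the total number of items removed is at most
$$C(n+1)\,T^{1/n_0}\,\frac{\iota\,\bar\Delta\log^2T}{\eta\gamma^2}\le\Xi_T\,\bar\Delta\,h^{-2\beta-1}.$$
It remains to show that no item is left.

**Step 4: The difference of two feasible points.** Suppose that an item $a$ is left. It was uncertified when stored, so two points of $\mathcal K_a$ satisfy (3). From now on we consider only items $i\le a$. For $e=(i,j)$ write
$$W_e=G_e-G'_e,\qquad \xi=\vartheta-\vartheta',\qquad Z_e=\mu_j-\mu_j'-\xi^\top x_i .$$
Then $\sum_{i<a}D_i\le\iota$ and $\max_j|W_{(a,j)}|\ge\tau$. Also $\|\xi\|_2\le C$, so the terms $T^{-3}\|\cdot\|_2$ in (4) and (10) will be at most $\gamma$. We record three consequences.

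*First*, subtracting the two copies of (2) gives
$$|W_e-W_{e'}-\bar f_e(Z_e-Z_{e'})|\le2\gamma\quad\text{for all linked }(e,e'). \tag{11}$$

*Second*, on edges $W$ is comparable to a gradient. Set $\pi(j)=\mu_j-\mu'_j$ for $j\in\mathcal N$. For each cell $v$ incident to an edge, choose one such edge $e_v$ and set $\pi(v)=Z_{e_v}-W_{e_v}/\bar f_{e_v}$. Set $\pi=0$ on the other cells.

If $e\in E_i$ is incident to $v$, then $(e_v,e)$ is matched by Lemma 4.1. Since $\nabla_i(e)=Z_e-\pi(v)$, inequality (11) becomes
$$|W_e-\bar f_{e_v}\nabla_i(e)|\le2\gamma,\qquad \frac1{3\Gamma}\le\bar f_{e_v}\le2\Gamma . \tag{12}$$

*Third*, a small $D_i$ forces $W$ to vary slowly in $j$. Let $i<a$, and let $Y$ be a set of outcomes on which $P_i+\zeta$ and $P_i'+\zeta$ each sum to at most $2r$. By the Cauchy–Schwarz inequality, $|P_i(Y)-P'_i(Y)|\le4\sqrt{rD_i}$.

Suppose that (9) holds, and let $Y$ consist of the outcomes $y$ with $\min(j,j')\le y<\max(j,j')$. By (1), (5) and (6), both sums are at most $r_k+2\Gamma h+12\Gamma\tau+1/T\le2r_k$. With $r=1$ the condition holds for every $Y$. Hence
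$$|W_{(i,j)}-W_{(i,j')}|\le4\sqrt{r_kD_i}\ \text{ under (9)},\qquad\text{and}\qquad \max_j|W_{(i,j)}|\le4\sqrt{D_i}. \tag{13}$$

**Step 5: Spreading the disagreement.** Call a list of level $k$ *quiet* if each of its items $i<a$ has $D_i\le\gamma^2/(16r_{k+1})$. Fewer than $M_k$ items violate this inequality, and the lists are disjoint. So there is a quiet list at every level $k\ge1$, and a quiet list of level $0$ in the group of $a$.

We construct items $a>a_1>\dots>a_{n+1}$ such that $a_k$ belongs to a quiet list of level $k-1$ and
$$\max_j|W_{(a_k,j)}|\ge\tau A^{-k}. \tag{14}$$
We will use that $\tau A^{-k}\ge A\gamma$ for all $k\le n+1$, because $\gamma=\tau A^{-(n_0+3)}$.

To find $a_1$, fix $j$ with $|W_{(a,j)}|\ge\tau$. The item $a$ has a regular entry, and each item $i$ of its group has $|w_i-w_a|\le\eta$. By Lemma 4.1, $((a,j),(i,j))$ is linked. Put
$$\psi(x)=W_{(a,j)}+\bar f_{(a,j)}\,\xi^\top(x_a-x).$$
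Then $|\psi(x_a)|\ge\tau$, and $|W_{(i,j)}-\psi(x_i)|\le2\gamma$ by (11). Applying (10) to the quiet list of level $0$ gives an item $a_1<a$ of that list with
$$|W_{(a_1,j)}|\ge\frac{\tau-\gamma}{C\log^2T}-2\gamma\ge\frac\tau A .$$

Now suppose that $a_k$ has been found, with $k\le n$. Its list is quiet, so $4\sqrt{r_kD_{a_k}}\le\gamma$. By Step 2, (13) and (14), at least $m_k$ edges $e\in E_{a_k}$ have $|W_e|\ge\tau A^{-k}-\gamma$. By (12), each of them has $|\nabla_{a_k}(e)|\ge c\,\tau A^{-k}$.

The item $a_k$ was still in the pool after all lists of level $k$ had been removed. Hence at least one of these $m_k$ edges satisfies (4) for the quiet list of level $k$. That list therefore contains an item $a_{k+1}<a_k$ with an edge $e'$ such that $|\nabla_{a_{k+1}}(e')|\ge c\,\tau A^{-k}/\log^2T$. By (12),
$$|W_{e'}|\ge\frac{c\,\tau A^{-k}}{\log^2T}-2\gamma\ge\tau A^{-k-1}.$$
The constants do not depend on $k$, so the induction is complete.

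Finally, $a_{n+1}$ lies in a quiet list of level $n$, and $r_{n+1}=1$. By (13), $\max_j|W_{(a_{n+1},j)}|\le\gamma$. By (14), the same maximum is at least $A\gamma$. This contradiction shows that no item is left. ∎

#### Proof of Theorem 5.4

By (7) and $\mathbb EU=0$, perturbing a price at layer $s$ adds at most $Ch_s^\beta$ to the expected loss. We charge each round this amount plus the loss of its unperturbed price. By Proposition 4.2, the complement of $\mathcal E_S$ contributes at most $C$ to the expected total charge.

On $\mathcal E_S$, layer $0$ receives at most $C\iota\tau_0^{-d-3}\le\Xi_T$ rounds. By Lemma 5.1, the rounds that pass every layer cost at most $2\delta^{-3}Th_S^\beta\le\Xi_T$ in total. A round played at layer $s\ge1$ costs at most $\Xi_Th_s^\beta$.

Let
$$h_\star=\max\big\{T^{-1/(2\beta)},\ (\Delta/T)^{1/(2\beta+1)}\big\}.$$
The layers with $h_s\le h_\star$ together cost at most $\Xi_TTh_\star^\beta$. By Proposition 5.3, each other layer costs at most
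$$\Xi_T\big(h_s^{-\beta}+\Delta h_s^{-\beta-1}\big)\le\Xi_T\big(h_\star^{-\beta}+\Delta h_\star^{-\beta-1}\big)\le2\,\Xi_T\,Th_\star^\beta .$$
There are at most $\Xi_T$ layers, and $Th_\star^\beta$ is the larger of the two terms in the theorem. ∎

#### Proof of Corollary 5.5

Let $K=T^2$ and round each observed quantity up to a multiple of $1/K$. This changes every expected revenue by at most $T^{-2}$. Set $q_j=j/K$ and
$$\lambda_j=\inf\{z\in[0,1]:q(z)>(j-1)/K\},$$
with value $1$ if the set is empty. Then $\lambda_1=0$ and $\lambda_{K+1}=1$. Since $F$ has no atoms, the rounded quantity equals $q_{J_t}$ almost surely. Between consecutive thresholds $q$ varies by at most $1/K$, so $\Delta\le T/K=1/T$.

The rounded instance satisfies
$$\mathsf{Rev}_t(p)\le\min\{p,\ \mathbb P(v_t\ge p)\},\qquad \mathbb P(v_t\ge p)\le\Gamma(1-p).$$
Its optimal revenue is at least $1/\Gamma$, so its optimal prices lie in $[1/\Gamma,1-1/\Gamma^2]$. A price that loses at most $1/(2\Gamma)$ has $\mathbb P(v_t\ge p)\ge1/(2\Gamma)$, and this probability is the $F$-mass of $Q$. Both assumptions therefore hold with $\beta=1$ and with $2\Gamma^2$ in place of $\Gamma$. Theorem 5.4 gives regret at most $\Xi_T(\sqrt T+T^{1/3})$. ∎

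### A.3 Proof of the Lower Bound

#### Proof of Theorem 5.6

Here $u_t=0$ and $\lambda_{K+1}=1$. We specify survival functions $H=1-F$ on $\mathcal I$. Any smooth decreasing function from $\mathcal I$ to $(0,1)$ extends to a survival function on $\mathbb R$. Below, $\kappa>0$ is a small constant depending only on $\beta$.

**Step 1: A baseline with flat revenue.** Define
$$m(z)=\Big(\frac1K\sum_{j=1}^Ke^{-\lambda_jz}\Big)^{-1},\qquad \varphi(v)=\int_0^\infty e^{-vz}m(z)\,dz\quad(v>0).$$
Comparing the sum with an integral gives $1\le m(z)\le z/(1-e^{-z})\le1+z$. Hence, for all $k\ge0$ and $p>0$,
$$\frac{k!}{v^{k+1}}\le(-1)^k\varphi^{(k)}(v)\le\frac{k!}{v^{k+1}}+\frac{(k+1)!}{v^{k+2}},\qquad \frac1K\sum_{j=1}^K\varphi(p+\lambda_j)=\frac1p .$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes below $1/8$ and equals $1$ above $1/4$. Let $\tilde\varphi$ agree with $\varphi$ on $[1/4,\infty)$ and satisfy $\tilde\varphi''=\chi\varphi''$, read as $0$ below $1/8$. Then $\tilde\varphi\le\varphi$ on $(0,\infty)$. On $\mathcal I$ we have $\tilde\varphi\ge1/2$ and $-\tilde\varphi'\ge1/4$, and $\tilde\varphi$ and each of its derivatives are bounded uniformly in $K$.

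Set $H_0=c_0\tilde\varphi$, where $c_0$ is an absolute constant small enough that $H_0\le1/2$ on $\mathcal I$. The resulting revenue $R_0$ is at most $c_0$ on $[0,1]$ and equals $c_0$ on $[1/4,1]$.

**Step 2: The term $\sqrt T$.** Let $\Pi(p)=p^2(1-p)^2(p-1/2)$. Let $\psi$ be the quartic polynomial with
$$\frac1K\sum_j\psi(p+\lambda_j)=\Pi(p)/p .$$
In the monomial basis the averaging operator is triangular, with unit diagonal and bounded entries. So $\psi$ exists, and its coefficients are bounded uniformly in $K$.

The survival functions $H_\pm=H_0\pm\kappa T^{-1/2}\psi$ have revenues $R_0\pm\kappa T^{-1/2}\Pi$. These are maximized at $1/2\pm1/\sqrt{20}\in[1/4,3/4]$. Both instances satisfy the assumptions when $\Gamma$ is large. Under $H_+$ every price $p\le1/2$ loses at least $c\kappa T^{-1/2}$, and under $H_-$ every price $p\ge1/2$ does.

The baseline density and the probabilities of the outcomes $0$ and $K$ are bounded below. At every price, every outcome therefore has likelihood ratio $1+O(\kappa T^{-1/2})$ between the two instances. The divergence between the laws of the full histories is at most $C\kappa^2$. For small $\kappa$, Pinsker's inequality bounds their total variation distance by $1/2$. The two expected regrets then sum to at least $c\kappa\sqrt T$.

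**Step 3: The term involving $\Delta$.** Let $\omega=(\Delta/T)^{1/(2\beta+1)}$, so that this term equals $T\omega^\beta$ and $T\omega^{2\beta}=\Delta/\omega$. If $\Delta<8\omega$, the term is at most $\sqrt{8T}$ and Step 2 suffices. Otherwise let $M=\lfloor\Delta/(2\omega)\rfloor\ge4$, and define the disjoint periodic sets
$$B_k=\big(\tfrac14+(k-1)\omega,\ \tfrac14+k\omega\big)+\Delta\mathbb Z,\qquad k\in[M].$$

Fix a smooth nonnegative bump supported in $(0,1)$ with maximum $1$. Let $\psi_k$ be the $\Delta$-periodic function that places a rescaled copy of it on each component of $B_k$. Set
$$H_k=H_0\,(1+\kappa\omega^\beta\psi_k).$$
For $r\le\lceil\beta\rceil$, the $r$th derivative of $H_k-H_0$ is at most $C\kappa\omega^{\beta-r}$ in absolute value. For small $\kappa$ the density thus stays between two positive constants. Treating distances below and above $\omega$ separately shows that the Hölder constant stays bounded.

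Every $\lambda_j$ is a multiple of $\Delta$, so the revenue under $H_k$ is $R_0(p)(1+\kappa\omega^\beta\psi_k(p))$. It has a maximizer in $[1/4,3/4]$, and every price outside $B_k$ loses at least $c_0\kappa\omega^\beta$. Both assumptions hold when $\Gamma$ is large.

At price $p$, passing from $H_0$ to $H_k$ multiplies the probabilities of the outcomes $1,\dots,K$ by the common factor $1+\kappa\omega^\beta\psi_k(p)$. The divergence in one round is therefore that of the purchase indicator, which is at most $C\kappa^2\omega^{2\beta}\mathbf 1\{p\in B_k\}$.

Let $N_k$ count the rounds with $p_t\in B_k$, and choose $k$ with $\mathbb E_0N_k\le T/M$. By the chain rule,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_k)\le C\kappa^2\omega^{2\beta}T/M\le C\kappa^2 .$$
For small $\kappa$, Pinsker's inequality gives $\mathbb E_kN_k\le T/4+T/4$. The expected regret under $H_k$ is then at least $c_0\kappa T\omega^\beta/2$. The larger of the bounds from Steps 2 and 3 proves the theorem. ∎
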